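# Logarithmic Sobolev Inequality for the Generalized Gaussian Unitary Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ordered eigenvalues of an $n\times n$ Hermitian matrix with density proportional to $|\det X|^{2\mu}e^{-\operatorname{tr}X^2}$, where $n\ge2$ and $\mu\ge0$. Their law is not log-concave when $\mu>0$. We prove that its Poincaré and logarithmic Sobolev constants are both of exact order $1+\frac{\log n}{n(1-2\mu)}$ for $\mu<\frac12$, and are infinite for $\mu\ge\frac12$. As $n\to\infty$, uniformly in $0\le\mu<\frac12$, the Poincaré constant is equivalent to $\max\big(\frac12,\frac{2\log n}{\pi^2n(1-2\mu)}\big)$.

## 1 Introduction

The eigenvalues of the Gaussian unitary ensemble (GUE) satisfy a logarithmic Sobolev inequality whose constant does not depend on the size of the matrix. This follows from convexity, and the optimal constant is known (Chafaï, Lehec [6]). For planar log-gases there are recent uniform inequalities without convexity (Chafaï 2026 [5]; Rosenzweig 2026 [17]).

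The generalized GUE has an additional charge $2\mu$ at the origin. Bouali (2014 [3]) found its limiting density. To study its extreme eigenvalues, he stated that the logarithmic Sobolev inequality still holds, with the GUE constant $\frac12$, for every $\mu>0$ [3, Proposition 3.5]. His Hessian computation is correct, but it is made on a disconnected set. It proves the inequality only after conditioning on the *index*, the number of positive eigenvalues.

We determine how much of the statement is true without conditioning.

- For $\mu\ge\frac12$ no constant works, not even in the Poincaré inequality.
- For $0\le\mu_n<\frac12$, the logarithmic Sobolev constant is bounded in $n$ if and only if $n(1-2\mu_n)/\log n$ is bounded away from zero. In particular it is bounded for each fixed $\mu\in[0,\frac12)$.
- If $1-2\mu_n\sim t\log n/n$ with $t>0$, the spectral gap tends to $\min(2,\pi^2t/2)$. So it leaves its GUE value at $t=4/\pi^2$.

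The first point is easy. It reflects the classical fact that a Bessel process of dimension at least two does not reach zero; compare the capacity estimates of Suzuki and Tashiro [18]. The main work is in the upper bounds. Bounded perturbation arguments do not apply, since for fixed $\mu>0$ the ensemble becomes singular with respect to the GUE as $n\to\infty$. We know of no earlier bound on either constant that is uniform in $n$ for some $\mu>0$. Nothing here contradicts the limit theorems of [3].

In Section 2 we find the order of the two constants. We cut the space into convex chambers according to the index and compare averages over neighbouring chambers, a scheme familiar from metastability (Menz, Schlichting 2014 [15]). The comparison uses the Helffer–Sjöstrand representation [10], which Erdős and Yau [9] applied to log-gases. It also needs the law of the index over its whole range. For earlier work on that law see Majumdar, Nadal, Scardicchio and Vivo [14] and Deaño and Simm [8]. Our estimates start from a theorem of Charlier [7] and the displacement rank method of [2, 13].

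In Section 3 we find the asymptotic value of the Poincaré constant. We do not determine the asymptotic value of the logarithmic Sobolev constant, and we do not treat negative $\mu$.

The model is the probability measure
$$\mathbb P_{n,\mu}(dX)=\frac1{C_n}|\det X|^{2\mu}e^{-\operatorname{tr}X^2}\,dX$$
on the space of $n\times n$ Hermitian matrices. Throughout, $\alpha=2\mu\ge0$.

## 2 Logarithmic Sobolev constant of the eigenvalue distribution

For $a\ge0$, define on $W=\{x_1>\dots>x_n\}$ the probability measure
$$\gamma_a(dx)=\frac1{Z_{n,a}}e^{-|x|^2}\prod_j|x_j|^a\prod_{i<j}(x_i-x_j)^2\,dx .$$
By Weyl's formula, $\gamma=\gamma_\alpha$ is the law of the ordered eigenvalues. Put $\mathcal E(f)=\int|\nabla f|^2d\gamma$. Let $c_P\le c_{LS}$ be the best constants in
$$\operatorname{Var}_\gamma f\le c_P\,\mathcal E(f),\qquad \operatorname{Ent}_\gamma f^2\le 2c_{LS}\,\mathcal E(f),$$
for bounded Lipschitz $f$. The spectral gap is $1/c_P$.

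Let $N$ be the index. The sets $S_k=\{x\in W:x_k>0>x_{k+1}\}$, $0\le k\le n$, on which $N=k$, are called *chambers*. Any probability density that is $e^{-|x|^2}$ times a log-concave function satisfies [1, 6]
$$\operatorname{Var}f\le\tfrac12E|\nabla f|^2,\qquad\operatorname{Ent}f^2\le E|\nabla f|^2,\qquad Ee^{f-Ef}\le e^{\|f\|_{\rm Lip}^2/4}.\tag{1}$$
This applies to $\gamma_0$, and to $\gamma_a$ conditioned on a convex subset of a chamber.

The trace $T=\sum x_j$ gives a first lower bound. By the Christoffel–Darboux formula, its variance is the $n$-th recurrence coefficient of the monic generalized Hermite polynomials. Hence
$$c_P\ge\frac{\operatorname{Var}_\gamma T}{n}=\frac12+\frac\mu n\mathbf 1_{\{n\text{ odd}\}}.\tag{2}$$

Our main result is the following.

**Theorem 2.1.—** *There are universal constants $c,C>0$ such that, for all $n\ge2$ and $0\le\mu<\frac12$,*
$$c\Big(1+\frac{\log n}{n(1-2\mu)}\Big)\le c_P\le c_{LS}\le C\Big(1+\frac{\log n}{n(1-2\mu)}\Big).$$
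*For $\mu\ge\frac12$ both constants are infinite.*

Below, $c$, $C$ and the constants in $\asymp$ are universal unless stated otherwise. For the ensemble under discussion, $p_k$ is the probability of $S_k$ and $E_k$ is the expectation conditioned on $S_k$. We write
$$q=k-\frac n2,\qquad L=\log 2n,\qquad L_q=\log\frac{2n}q,\qquad\psi(q)=\frac{q^2}{L_q},\qquad B=1+\frac{L}{n(1-\alpha)}.$$

### 2.1 Orthogonal polynomials and the index

The eigenvalues form a determinantal process with a projection kernel. So $N$ is distributed as a sum of independent Bernoulli variables [11]. The sequence $(p_k)$ is therefore log-concave, and $p_k=p_{n-k}$.

The one-point function $R_n$ is a sum of squares of Laguerre functions [3, Section 2.1]. Their power series give, for $0\le\alpha\le1$ and $|s|\le n^{-1/2}$,
$$R_n(s)=\kappa_n|s|^\alpha\big(1+O(ns^2)\big),\qquad\kappa_n=\sum_{0\le m<n/2}\frac{\Gamma(m+\mu+\frac12)}{m!\,\Gamma(\mu+\frac12)^2}\asymp n^{(1+\alpha)/2}.\tag{3}$$

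Let $N_s=\#\{j:x_j>s\}$ and $\bar N(s)=\frac1\pi\int_s^{\sqrt{2n}}\sqrt{2n-u^2}\,du$. The next lemma is [7, Theorem 1.1] for the Gaussian weight with one singularity, in our scaling. Bounded values of $n$ are covered by continuity.

**Lemma 2.2 (Charlier).—** *Fix $t_0$. Uniformly in $n\ge1$, $-\frac12\le a\le6$, $|t|\le t_0$ and $|s|\le\sqrt n$, with constants depending on $t_0$,*
$$\int e^{tN_s}\prod_j|x_j-s|^a\,d\gamma_0\asymp\Big(\frac n{2e}\Big)^{an/2}\exp\Big(\frac{as^2}2+t\bar N(s)+\Big(\frac{a^2}4+\frac{t^2}{4\pi^2}\Big)L\Big).$$

Hölder's inequality then gives, for $0\le a\le3$, any $F\ge0$ and any event $\Omega$,
$$\int F\,d\gamma_a\le e^{CL}\Big(\int F^2d\gamma_0\Big)^{1/2},\qquad\gamma_0(\Omega)\le e^{CL}\gamma_a(\Omega)^{1/7}.\tag{4}$$

The GUE energy $H_0=|x|^2-2\sum_{i<j}\log(x_i-x_j)$ is minimal at the vector $y$ of zeros of the $n$-th Hermite polynomial. These zeros lie in $[-\sqrt{2n},\sqrt{2n}]$ and are at least $n^{-1/2}$ apart. Put $D=|x-y|$. Convexity gives $2D^2\le\nabla H_0\cdot(x-y)$, and the right side has mean $n$ under $\gamma_0$. With (1) and (4) we obtain
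$$\int D^2d\gamma_0\le\frac n2,\qquad\int e^{D^2/4}d\gamma_a\le e^{Cn}\quad(0\le a\le3).\tag{5}$$

**Lemma 2.3.—** *Let $\frac12\le q\le\frac n2$ and $r=n^{3/8}q^{1/8}$. There is a smooth function $\varphi:\mathbb R\to[0,1]$, equal to $1$ on $[-r,r]$, with $|\varphi'|\le C/r$, such that for all $x\in\mathbb R^n$ and $s\in\mathbb R$,*
$$Q(x,s):=\sum_j\varphi(x_j-s)^2+\sum_{i,j}\Big(\frac{\varphi(x_i-s)-\varphi(x_j-s)}{x_i-x_j}\Big)^2\le\frac{Cn}{L_q}+\frac{Cn}{r^4}D^2 .$$
*Diagonal quotients are read as derivatives.*

**Proof.—** Let $r_l=2^lr$ and $M=\lceil\log_2(2\sqrt n/r)\rceil\asymp L_q$. Take $\varphi(u)=\frac1M\sum_{l=0}^{M-1}\zeta(u/r_l)$, where $\zeta$ is an even cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

Let $n_l=\#\{j:|x_j-s|\le r_l\}$. Comparison with $y$ gives $n_l\le C\sqrt n\,r_l+D^2/r_l^2$. Since also $n_l\le n$,
$$(n_l/r_l)^2\le\min\big(Cn+CnD^2/r_l^4,\ n^2/r_l^2\big).$$

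Call the *level* of $j$ the least $l\ge0$ with $|x_j-s|\le r_l$. For two indices of levels $l'\le l$, the difference quotient is at most $C(l-l'+1)/(Mr_l)$ in absolute value. So the double sum is at most
$$\frac C{M^2}\sum_{l'\le l}\frac{(l-l'+1)^2}{2^{l-l'}}\,\frac{n_l}{r_l}\,\frac{n_{l'}}{r_{l'}}\le\frac C{M^2}\sum_l\Big(\frac{n_l}{r_l}\Big)^2\le\frac{Cn}M+\frac{CnD^2}{r^4}.$$
The single sum is at most $M^{-2}\sum_{l\le M}(M-l+1)^2n_l\le Cn/M^2+CD^2/r^2$, and $r^2\le n$. ∎

We keep this meaning of $r$, and note that $r^4\ge q^2$ and $r^4\ge cnL_q$.

**Proposition 2.4.—** *There is a universal $A_0\ge1$ such that the following hold under $\gamma_a$, for $0\le a\le3$ and $0\le k\le n$.*

1. *For each $A$, if $|q|\le AL$ then $p_k\asymp L^{-1/2}e^{-\pi^2q^2/L}$, with constants depending on $A$.*
2. *If $q\ge A_0L$, then $\log(1/p_k)\asymp\psi(q)$.*
3. *If $q\ge0$, then $E_kT\ge0$. If $q\ge A_0L$, then $E_kT\ge c\sqrt n\,q/L_q$.*

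**Proof.—** 1) We may assume $n$ large. Let $\tilde p_i\propto p_ie^{ti}$ with $t=2\pi^2q/L$. By Lemma 2.2 it suffices to show $\tilde p_k\asymp L^{-1/2}$. The same lemma gives $\sum_i\tilde p_ie^{u(i-k)}\asymp e^{u^2L/4\pi^2}$ for $|u|\le1$.

By the Paley–Zygmund and Chernoff inequalities, each of the sets $\{\sqrt L\le\pm(i-k)\le C\sqrt L\}$ has $\tilde p$-mass at least $c$. Unimodality gives $\tilde p_i\ge cL^{-1/2}$ for $|i-k|\le\sqrt L$. Summing $\tilde p_i\ge(\tilde p_k\tilde p_{2i-k})^{1/2}$ over $|i-k|\le\sqrt L/2$ then gives $\tilde p_k\le CL^{-1/2}$.

2) We have $\psi(q)\ge A_0^2L$ and $p_k\le\gamma_a(N\ge k)\le np_k$. By (4), it suffices to prove $-\log\gamma_0(N\ge k)\asymp\psi(q)$.

*Upper bound on the probability.* Let $P$ be the projection on the first $n$ Hermite functions, and let $\sigma_i$ be the singular values of $\mathsf K=\mathbf 1_{x<0}P\mathbf 1_{x>0}$. The $\sigma_i^2$ are the variances of the Bernoulli summands of $N$. By symmetry, for $t\ge0$,
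$$\Big(\int e^{t(N-n/2)}d\gamma_0\Big)^2=\prod_i\big(1+\sigma_i^2(e^t+e^{-t}-2)\big)\le\prod_i(1+\sigma_i^2e^t).$$

Fix an integer $1\le b\le n$, and put $\rho=b/(2e^2\sqrt n)$ and $R=2e\sqrt n$. For a unit vector $g$ in the range of $P$, the ladder relations bound $\|x^bg\|_2$ and $\|g^{(b)}\|_2$ by $(2\sqrt n)^b$. Hence $\|\mathbf 1_{|x|>R}P\|\le e^{-b}$. By Taylor's formula, $\mathbf 1_{|x|<\rho}P$ is within $(2\sqrt n\rho)^b/b!\le e^{-b}$ of an operator of rank at most $b$.

For the remaining part $\mathsf K'=\mathbf 1_{[-R,-\rho]}P\mathbf 1_{[\rho,R]}$, use the rational function
$$\Pi(x)=\prod_{0\le l\le\log_2(R/\rho)}\Big(\frac{x+2^l\rho}{x-2^l\rho}\Big)^b ,$$
of degree $d\le CbL_b$. We have $|\Pi|\le3^{-b}$ on $[-R,-\rho]$ and $|1/\Pi|\le3^{-b}$ on $[\rho,R]$, so $\|\Pi\mathsf K'\Pi^{-1}\|\le9^{-b}$. The kernel $(x-x')P(x,x')$ has rank two, and $(1-\Pi(x)/\Pi(x'))/(x-x')$ has rank at most $d$. Thus $\mathsf K'-\Pi\mathsf K'\Pi^{-1}$ has rank at most $2d$.

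It follows that at most $CbL_b$ of the $\sigma_i$ exceed $Ce^{-b}$. For $1\le t\le n$, this count is at most $CbL_t$ for every integer $b\ge t$, since $\mathsf K$ has rank at most $n$. Summing over $b$ gives $\sum_i\log(1+\sigma_i^2e^t)\le Ct^2L_t$. Chernoff's bound with $t=c_0q/L_q$, for a small constant $c_0$, gives $\gamma_0(N\ge k)\le e^{-c\psi(q)}$.

*Lower bound on the probability.* Suppose first that $q\le c_1n$ with $c_1$ small, and put $\delta=2\pi q/\sqrt n$. Then $\delta\le r$ and $\delta|\varphi'|\le\frac12$. Let $\nu$ be the image of $\gamma_0$ under $x_j\mapsto x_j+\delta\varphi(x_j)$.

Compute the relative entropy $\mathrm{KL}(\nu|\gamma_0)$ by change of variables, and use $-\log(1+u)\le-u+u^2$ for $|u|\le\frac12$. The term linear in $\delta$ has mean zero by integration by parts. Therefore
$$\mathrm{KL}(\nu|\gamma_0)\le\delta^2\int Q(x,0)\,d\gamma_0\le C\psi(q).$$
Since $\bar N(-\delta)\ge\frac n2+2q$, Lemma 2.2 gives $\nu(N\ge k)=\gamma_0(N_{-\delta}\ge k)\ge\frac12$.

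If $q>c_1n$, let $\nu$ instead be the translate of $\gamma_0$ by $3\sqrt n$ in every coordinate. Its relative entropy is $9n^2\le C\psi(q)$, and $\nu(N=n)\ge\frac12$ by (5). In both cases,
$$-\log\gamma_0(N\ge k)\le2\big(\mathrm{KL}(\nu|\gamma_0)+\log2\big)\le C\psi(q).$$

3) The conditional densities $\rho_i$ on $S_i$ satisfy $\rho_{i-1}(x)\rho_i(x')\le\rho_{i-1}(x\wedge x')\rho_i(x\vee x')$, because $u\mapsto u_+^2$ is log-concave. This condition implies stochastic domination [12], so $E_iT$ is nondecreasing in $i$. The first claim follows from $E_{n-k}T=-E_kT$.

Now put $\delta=q/\sqrt n$ and $w_i=p_iE_ie^{2\delta T-n\delta^2}$. A translation by $\delta$ and Lemma 2.2 give
$$\sum_iw_ie^{ti}\asymp\exp\Big(\frac{a\delta^2}2+t\bar N(-\delta)+\frac{t^2L}{4\pi^2}\Big),\qquad t=0,\pm1 .$$
Here $q/\pi\le\bar N(-\delta)-\frac n2\le\sqrt2q/\pi$. After increasing $A_0$, some $i$ with $q/4\le i-\frac n2\le q$ therefore has $w_i\ge c/n$. By (1), $w_i\le p_ie^{2\delta E_iT}$. Part 2 then gives
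$$2\delta E_kT\ge2\delta E_iT\ge\log(1/p_i)-CL\ge c\psi(q).\qquad∎$$

### 2.2 A covariance inequality in a chamber

In this subsection and the next, the ensemble is $\gamma$, with $0\le\alpha<1$, $n\ge2$ and $k>n/2$. We bound covariances with observables that depend mainly on the eigenvalues near the origin. The essential point is the factor $1/L_q$ below, which will compensate for the variance of the index.

**Proposition 2.5.—** *Let $k'\in\{k-1,k\}$ and $\ell>0$. Let $\chi$ be a smooth function on $\mathbb R^n$ with*
$$0\le\chi\le\mathbf 1_{\{|x_k|\le\ell\}},\qquad|\partial_j\chi|\le\frac\ell{\ell^2+(x_j-x_k)^2}\quad(j\ne k).\tag{6}$$
*Then, for bounded Lipschitz $f$,*
$$|\operatorname{Cov}_{k'}(f^2,\chi)|\le C\ell\sqrt n\,\Big[\Big(\frac{E_{k'}f^2\;E_{k'}|\nabla f|^2}{L_q}\Big)^{1/2}+\frac{E_{k'}|\nabla f|^2}{r^2}\Big].$$

**Proof.— First step: regularization.** For $0<\varepsilon\le\min(\ell,1)$, define $w$ by $w(1)=0$ and $w'(u)=-\int_u^\infty2(t^2+\varepsilon^2)^{-1}dt$. Put
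$$H=|x|^2+\sum_{i<j}w(x_i-x_j)+\frac{\alpha+\sqrt\varepsilon}2\Big(\sum_{j<k}w(x_j)+\sum_{j>k}w(-x_j)\Big)-\alpha\log|x_k| .$$
Let $E$ denote expectation for the density proportional to $e^{-H}$ on the half-space where $x_k$ has the sign it has on $S_{k'}$. This measure satisfies (1).

As $\varepsilon\to0$, we have $w(u)\to-2\log u$ for $u>0$ and $\sqrt\varepsilon\,w(u)\to\infty$ for $u<0$. Also $w(u)\ge-2|u-1|$. By dominated convergence, the measure tends to $\gamma(\cdot\,|S_{k'})$ in total variation.

**Second step: a harmonic field.** Let $E^s$ be the expectation given $x_k=s$, and $\nabla'$ the gradient in the other variables. Put $c_{ij}=2/((x_i-x_j)^2+\varepsilon^2)$. For $\mathbb R^n$-valued fields in the Sobolev space $H^1$ of the conditional law, define
$$\mathcal A(\xi,\xi')=E^s\Big[\sum_j\nabla'\xi_j\cdot\nabla'\xi'_j+2\,\xi\cdot\xi'+\sum_{i<j}c_{ij}(\xi_i-\xi_j)(\xi'_i-\xi'_j)\Big].$$
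Let $h$ minimize $\mathcal A(h,h)$ subject to $h_k=1$. Truncation shows that $0\le h_j\le1$. Moreover $\mathcal A(h,\xi)=0$ whenever $\xi_k=0$.

The conditional potential is smooth and uniformly convex, with bounded Hessian. The Helffer–Sjöstrand formula [10] states that $\operatorname{Cov}^s(F,g)=E^s[\nabla'F\cdot v]$, where $v_k=0$ and
$$\mathcal A(v,\xi)+E^s\sum_{j\ne k}d_jv_j\xi_j=E^s[\nabla'g\cdot\xi]\qquad\text{whenever }\xi_k=0 .$$
Here $d_j=\frac12(\alpha+\sqrt\varepsilon)w''(x_j)\ge0$.

We claim that if $|\partial_jg|\le c_{jk}$ for all $j\ne k$, then $|v_j|\le h_j$. Let $h^\circ$ be $h$ with its $k$-th component replaced by $0$. Then $\mathcal A(h^\circ,\xi)=E^s\sum_{j\ne k}c_{jk}\xi_j$ when $\xi_k=0$. For $u=\pm v-h^\circ$, the two equations give $\mathcal A(u_+,u_+)\le\mathcal A(u,u_+)\le0$, which proves the claim.

Apply the claim to $g=\chi/\ell$ and to $g=\partial_kH$. Since $\frac d{ds}E^sF=E^s\partial_kF-\operatorname{Cov}^s(F,\partial_kH)$, we get
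$$|\operatorname{Cov}^s(F,\chi)|\le\ell\,E^s\big[|h||\nabla F|\big],\qquad\Big|\frac d{ds}E^sF\Big|\le E^s\big[|h||\nabla F|\big].$$
By Prékopa's theorem, $|x_k|$ has a log-concave density $\varrho$, and so an increasing hazard rate. Hence
$$|\operatorname{Cov}(\mathbf 1_{|x_k|>t},\chi)|\le\Pr(|x_k|\le t\wedge\ell)\Pr(|x_k|>t)\le\ell\,\varrho(t).$$
Integrating this against the derivative of $E^sF$ bounds the covariance of the conditional means. Adding the mean conditional covariance gives
$$|\operatorname{Cov}(F,\chi)|\le2\ell\,E\big[|h||\nabla F|\big].\tag{7}$$

**Third step: exponential moments of $h$.** Let $\phi_j=\varphi(x_j-x_k)$, $u=h-\phi$, $U=|u|^2$ and $Q=Q(x,x_k)$. Since $u_k=0$, we have $\mathcal A(h,ue^{\lambda U})=0$ for $\lambda>0$. Written out, this is
$$E^se^{\lambda U}\Big[\sum_j\nabla'h_j\cdot\nabla'u_j+\lambda\nabla'U\cdot\sum_ju_j\nabla'h_j+2h\cdot u+\sum_{i<j}c_{ij}(h_i-h_j)(u_i-u_j)\Big]=0 .$$
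Substitute $h=u+\phi$, note that $\sum_ju_j\nabla'u_j=\frac12\nabla'U$, and complete the squares. The four terms are at least, respectively,
$$-\tfrac14\sum_j\varphi'(x_j-x_k)^2,\qquad-\tfrac\lambda2\|\varphi'\|_\infty^2U,\qquad\tfrac32U-2|\phi|^2,\qquad-\tfrac14\sum_{i<j}c_{ij}(\phi_i-\phi_j)^2 .$$

Take $\lambda=c_2r^4/n$ with $c_2$ small, so that $\lambda\|\varphi'\|_\infty^2\le1$. Then $E[e^{\lambda U}(U-2Q)]\le0$. Convexity of the exponential gives $Ee^{\lambda U}\le Ee^{2\lambda Q}$. Since $|h|^2\le2U+2Q$, also $Ee^{\lambda|h|^2/4}\le Ee^{2\lambda Q}$.

The function $Q$ is bounded, so we may let $\varepsilon\to0$ on the right. Lemma 2.3, (5), Proposition 2.4 and $p_{k'}\ge p_k$ give
$$\limsup_{\varepsilon\to0}\log Ee^{\lambda|h|^2/4}\le\log E_{k'}e^{2\lambda Q}\le\frac{C\lambda n}{L_q}+Cn+\log\frac1{p_k}\le\frac{C\lambda n}{L_q}.\tag{8}$$
By the entropy inequality and (1),
$$E[f^2|h|^2]\le\frac4\lambda\Big(E|\nabla f|^2+Ef^2\,\log Ee^{\lambda|h|^2/4}\Big).$$
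Apply (7) with $F=f^2$, use the Cauchy–Schwarz inequality, and let $\varepsilon\to0$. ∎

### 2.3 Crossing a wall

Write $x=(s,x')$ with $s=x_k$. Consider the ensemble with $n-1$ particles and charge $\alpha+2$. Let $p'_{k-1}$ be the probability that its index is $k-1$. Let $\sigma$ and $E'$ be its density and expectation conditioned on that event. On $S_{k-1}\cup S_k$, the density of $\gamma$ is
$$z_k\,\sigma(x')\,|s|^\alpha G(s,x'),\qquad G=e^{-s^2}\prod_{j\ne k}\Big(1-\frac s{x_j}\Big)_+^2,\qquad z_k=\kappa_np'_{k-1}.\tag{9}$$
Here we used $Z_{n-1,\alpha+2}/Z_{n,\alpha}=\lim_{s\to0}R_n(s)/|s|^\alpha=\kappa_n$. Put $P_m=\sum_{j\ne k}x_j^{-m}$.

**Lemma 2.6.—** *There is $\ell_k\in(0,1]$ such that*
$$\ell_k\le\frac C{\sqrt n}\min\Big(1,\frac{L_q}q\Big),\qquad\ell_k^2\,E'(P_1^2+P_2)\le\frac1{16},\qquad p_k\le Cz_k\ell_k^{1+\alpha}.$$

**Proof.—** Let $a=\alpha+2$ and $\tau=E'\sum_{j\ne k}x_j$. By Proposition 2.4(3), $\tau\ge0$, and $\tau\ge c\sqrt n\,q/L_q\ge c\sqrt n$ when $q\ge(A_0+1)L$.

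Integrate by parts along the fields $(1)_j$ and $(1/x_j)_j$. There are no boundary terms, because $a\ge2$. We find
$$aE'P_1=2\tau,\qquad E'(aP_2-P_1^2)=2(n-1).$$
The Hessian of $-\log\sigma$ dominates $\operatorname{diag}(a/x_j^2)$, so the Brascamp–Lieb inequality [4] gives $\operatorname{Var}'P_1\le E'P_2/a$. Hence
$$(a-1/a)E'P_2\le2n+\tau^2,\qquad E'(P_1^2+P_2)\le C(n+\tau^2).$$
The first two claims follow with $\ell_k=c/(\sqrt n+\tau)$.

By Prékopa's theorem, $s\mapsto E'G(s,\cdot)$ is log-concave. At $0$ it has value $1$ and derivative $-2E'P_1\le-\tau$. Therefore
$$p_k\le z_k\int_0^\infty s^\alpha e^{-\tau s}ds\le z_k\tau^{-1-\alpha}.$$
If $q\le(A_0+1)L$, Proposition 2.4(1) and (3) also give $p_k\le Cp'_{k-1}\le Cz_kn^{-(1+\alpha)/2}$. These two bounds prove the third claim. ∎

For a bounded Lipschitz function $f$, put
$$g_k=(E_kf^2)^{1/2},\qquad m_k=p_kg_k^2,\qquad e_k=\int_{S_{k-1}\cup S_k}|\nabla f|^2d\gamma .$$

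**Proposition 2.7.—** *For every sufficiently large constant $A$ there is $C_A$ such that*
$$p_k(g_k-g_{k-1})^2\le C_A\frac BL\,e_k\qquad(0<q\le AL),\tag{10}$$
$$m_k\le\frac14m_{k-1}+C\frac B{\psi(q)}\,e_k\qquad(q>AL).\tag{11}$$

**Proof.—** Let $\ell=\ell_k$. Put $\theta(x')=\zeta_0\big(\ell^2(P_1^2+P_2)\big)$, where $\zeta_0$ is a smooth cutoff equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty]$. Then $E'\theta\ge\frac12$. On the support of $\theta$ we have $|x_j|\ge2\ell$ and $\ell|P_1|\le\frac12$, so that
$$|\log G(s,x')|\le C|s|/\ell\qquad(|s|\le\ell).\tag{12}$$

Fix a smooth probability density $\zeta_1$ supported in $[\frac12,1]$, and define
$$\chi_\pm(x)=\theta(x')\,\zeta_1(\pm s/\ell)\,\frac{\ell^\alpha}{|s|^\alpha G(s,x')} .$$
These functions are bounded by $C$, and $|\partial_j\chi_\pm|\le C\ell/x_j^2$ for $j\ne k$. So $\chi_\pm/C$ satisfy (6).

The measures $\chi_+\gamma$ and $\chi_-\gamma$ are carried by $S_k$ and $S_{k-1}$ respectively. By (9), the reflection $s\mapsto-s$ exchanges them. Their common mass is $\omega=z_k\ell^{1+\alpha}E'\theta$. Lemma 2.6 and the bound $\chi_+\le C$ show that $\omega\asymp p_k$.

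Let $M_\pm=\int f^2\chi_\pm d\gamma$. For $|s|\le\ell$,
$$|f(s,x')-f(-s,x')|^2\le\frac{2\ell^{1-\alpha}}{1-\alpha}\int_{-\ell}^\ell|\partial_kf(t,x')|^2|t|^\alpha dt .$$
Minkowski's inequality and (12) give
$$\big(\sqrt{M_+}-\sqrt{M_-}\big)^2\le\frac{C\ell^2}{1-\alpha}e_k .$$

Put $\beta=B/\max(L,\psi(q))$. We claim that
$$\frac{\ell^2}{1-\alpha}+\frac{\ell^2n}{L_q}+\frac{\ell\sqrt n}{r^2}\le C\beta .$$
For $q\le L$ this follows from $\ell^2n\le C$, $L_q\asymp L$ and $r^2\ge cL$. For $q>L$ it follows from $\ell\sqrt n\le CL_q/q$, $L_q\le L$ and $r^2\ge q$.

Proposition 2.5 now gives
$$|M_+-\omega g_k^2|\le C\sqrt{\beta e_km_k}+C\beta e_k,\qquad|M_--\omega g_{k-1}^2|\le C\sqrt{\beta e_km_{k-1}}+C\beta e_k .$$
As $m_k\asymp\omega g_k^2$, the first inequality implies $|\sqrt{M_+}-\sqrt\omega\,g_k|\le C\sqrt{\beta e_k}$. If $q\le AL$, then $p_{k-1}\le C_Ap_k$, so the second gives the analogous bound for $M_-$ and $g_{k-1}$. The triangle inequality proves (10).

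For every $q$, the same inequalities yield
$$m_k\le C\frac{p_k}{p_{k-1}}m_{k-1}+C\sqrt{\beta e_km_{k-1}}+C\beta e_k .$$
If $q>AL$, log-concavity and Proposition 2.4(2) give
$$\log\frac{p_{k-1}}{p_k}\ge\frac{\log(p_{\lfloor n/2\rfloor}/p_k)}{q+1/2}\ge cA .$$
For large $A$, Young's inequality gives (11). ∎

**Proof of Theorem 2.1.— First step: lower bounds.** Let $\eta\le n^{-1/2}$. Let $\vartheta$ increase from $0$ to $1$ on $[-\eta,\eta]$ with slope $\max(|s|,\varepsilon)^{-\alpha}/I_\varepsilon$, where $I_\varepsilon$ is the normalizing integral, and be constant on either side. For $F=\sum_j\vartheta(x_j)$,
$$\mathcal E(F)=\int\vartheta'^2R_n\le I_\varepsilon^{-1}\sup_{|s|\le\eta}\frac{R_n(s)}{|s|^\alpha}.$$
If $\alpha\ge1$, then $I_\varepsilon\to\infty$ and $F\to N$ in $L^2(\gamma)$ as $\varepsilon\to0$. Thus $c_P=\infty$.

If $\alpha<1$, then $I_\varepsilon\to2\eta^{1-\alpha}/(1-\alpha)$. The difference $|F-N|$ is at most the number of eigenvalues in $[-\eta,\eta]$. This number is a Bernoulli sum, so by (3) its second moment is at most $C\eta\sqrt n$. Therefore
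$$c_P\ge\frac{2\eta^{1-\alpha}}{(1-\alpha)\kappa_n(1+Cn\eta^2)}\Big(\sqrt{\operatorname{Var}N}-C(\eta\sqrt n)^{1/2}\Big)_+^2 .\tag{13}$$
Proposition 2.4(1) gives $\operatorname{Var}N\ge cL$. Taking $\eta$ a small multiple of $n^{-1/2}$, and using also (2), we get $c_P\ge cB$.

**Second step: central chambers.** Let $\alpha<1$. Let $f\ge0$ vanish on a set of measure at least $\frac12$, and normalize $B\mathcal E(f)=1$. We shall prove
$$\operatorname{Ent}_\gamma f^2+\int f^2d\gamma\le C.\tag{14}$$
Fix a large universal $A$ and let $I=\{k:0\le k\le n,\ |q|\le AL\}$, so that $\gamma(N\in I)\ge\frac34$. By symmetry, Proposition 2.7 has a mirror image for the walls with $k\le n/2$. Note that $\sum_ke_k\le2\mathcal E(f)$.

Let $\nu$ be the Gaussian law with mean $n/2$ and variance $L/2\pi^2$, conditioned on $I+[-\frac12,\frac12]$. Its logarithmic Sobolev constant is at most $L/2\pi^2$. Its density is comparable to $p_k$ on the cell around $k$. Let $\tilde g$ equal $g_k$ on $[k-\frac14,k+\frac14]$, be linear between these intervals, and be constant at the two ends. By (10), $\int\tilde g'^2d\nu\le C/L$. With $\bar g=\int\tilde g\,d\nu$ and $t=\int\tilde g^2d\nu$, it follows that
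$$\sum_{k\in I}p_k(g_k-\bar g)^2\le C,\qquad\sum_{k\in I}p_k\Big(g_k^2\log\frac{g_k^2}t-g_k^2+t\Big)\le C,$$
because the corresponding integrands are nonnegative.

Since $f\ge0$, we have $E_k(f-g_k)^2\le2\operatorname{Var}_kf\le E_k|\nabla f|^2$. Hence $\int_{N\in I}(f-\bar g)^2d\gamma\le C$. The set $\{f=0,\ N\in I\}$ has measure at least $\frac14$, so $\bar g\le C$ and $t\le C$. We conclude that
$$\sum_{k\in I}m_k(1+\log_+g_k^2)\le C.\tag{15}$$

**Third step: remaining chambers.** Suppose $k_0=\max I<n$, and write $\psi_k=\psi(k-n/2)$. We first check that $\psi_{k_0}m_{k_0}\le C$, recalling that $\psi_{k_0}\asymp\log(1/p_{k_0})$. If $g_{k_0}^2\ge p_{k_0}^{-1/2}$, this follows from (15). Otherwise it follows from $m_{k_0}\le p_{k_0}^{1/2}$.

For $k>k_0$ we have $\psi_k\le2\psi_{k-1}$. Multiplying (11) by $\psi_k$ and summing gives
$$\sum_{k>k_0}\psi_km_k\le\psi_{k_0}m_{k_0}+C\le C .$$
In particular $m_k\le C$, so $1+\log_+g_k^2\le C+\log(1/p_k)\le C\psi_k$. The left tail is symmetric. Thus (15) holds with the sum taken over all $k$. Now (14) follows from (1) and the identity
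$$\operatorname{Ent}_\gamma f^2=\sum_kp_k\operatorname{Ent}_kf^2+\operatorname{Ent}_{(p_k)}(g_k^2).$$

Finally, let $f$ be arbitrary, with median $m$. Apply (14), in homogeneous form, to $(f-m)_+$ and $(f-m)_-$. Entropy is subadditive, and Rothaus' lemma [1, Lemma 5.1.4] states that
$$\operatorname{Ent}f^2\le\operatorname{Ent}(f-m)^2+2\int(f-m)^2d\gamma .$$
Hence $c_{LS}\le CB$. ∎

## 3 Asymptotics of the spectral gap

Our lower bounds came from two observables, the trace and a smoothed index. Asymptotically one of them is always optimal.

**Theorem 3.1.—** *As $n\to\infty$, uniformly in $0\le\mu<\frac12$,*
$$c_P=(1+o(1))\max\Big(\frac12,\ \frac{2\log n}{\pi^2n(1-2\mu)}\Big).$$
*In particular $c_P\to\frac12$ for each fixed $\mu\in[0,\frac12)$.*

We first sharpen two estimates of Section 2. The number $K$ is fixed, and every $o(1)$ is uniform in the charge and in $|q|\le K\sqrt L$.

### 3.1 Estimates in the central chambers

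**Lemma 3.2.—** *Under $\gamma_a$, $0\le a\le3$, we have $\operatorname{Var}N\sim L/2\pi^2$, and $p_k\sim\sqrt{\pi/L}\,e^{-\pi^2q^2/L}$ for $|q|\le K\sqrt L$.*

**Proof.—** The cumulant generating function $\Lambda$ of a centred Bernoulli sum satisfies $|\Lambda'''|\le\Lambda''$. So $\Lambda(t)=\frac12t^2e^{O(t)}\operatorname{Var}N$. Compare this with Lemma 2.2, letting $n\to\infty$ and then $t\to0$.

The second claim is the local limit theorem for Bernoulli sums: $p_k$ differs by $O(1/\operatorname{Var}N)$ from the Gaussian density with the same mean and variance (see [16]). ∎

**Lemma 3.3.—** *In Proposition 2.5, if $0<q\le K\sqrt L$, then*
$$\operatorname{Cov}_{k'}(f,\chi)^2\le o(1)\,\frac{\ell^2n}L\,E_{k'}|\nabla f|^2 .$$

**Proof.—** By (7), it suffices to show $E|h|^2=o(n/L)$. All bounds here are understood as $\varepsilon\to0$.

Testing the equation for $h$ against $\mathbf 1-h$ gives
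$$2E^s\sum_jh_j=\mathcal A(h,h)\le\mathcal A(\phi,\phi)\le2E^sQ .$$
By (8), both $E\sum_jh_j$ and $E\sum_{i<j}c_{ij}(h_i-h_j)^2$ are at most $Cn/L$, and $E|h|^3\le C(n/L)^{3/2}$. Consequently
$$E\Big(\sum_jh_j\Big)^2\le\Big(E\sum_jh_j\Big)^{1/2}\big(n^{3/2}E|h|^3\big)^{1/2}\le Cn^2L^{-5/4}.$$

Fix $J$, and split the indices into $J$ consecutive blocks of nearly equal size. For the GUE, the endpoints of the blocks, divided by $\sqrt n$, converge in probability to the corresponding semicircle quantiles, the two edges included. By (1), outside an event of probability $O(e^{-c_Jn})$, each block occupies an interval of length at most $C\sqrt nJ^{-2/3}$. By (4) and Lemma 3.2, the same holds given $S_{k'}$.

For a block $V$,
$$|V|\sum_{j\in V}h_j^2=\Big(\sum_{j\in V}h_j\Big)^2+\sum_{i<j\text{ in }V}(h_i-h_j)^2 .$$
Outside the exceptional event, it follows that
$$|h|^2\le\frac{CJ}n\Big(\sum_jh_j\Big)^2+CJ^{-1/3}\sum_{i<j}c_{ij}(h_i-h_j)^2 .$$
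Since always $|h|^2\le n$, we get $E|h|^2\le C(JL^{-1/4}+J^{-1/3})\,n/L+o(1)$. Let $n\to\infty$ and then $J\to\infty$. ∎

**Proof of Theorem 3.1.—** Put $b_n=2L/(\pi^2n(1-\alpha))$, so that $B\asymp\max(\frac12,b_n)$. Take $\eta=n^{-2}$. The sum in (3) is equivalent to $(n/2)^{\mu+1/2}/\big(\Gamma(\mu+\frac12)\Gamma(\mu+\frac32)\big)$. Hence
$$\frac{\eta^{1-\alpha}}{\kappa_n}=(1+o(1))\,\frac2n\,\big(e^{O(1)}\eta\sqrt n\big)^{1-\alpha}\le(1+o(1))\frac2n,\tag{16}$$
with asymptotic equality when $(1-\alpha)L\to0$.

**First step: lower bound.** If $b_n\le\frac12$, use (2). If $b_n>\frac12$, then $(1-\alpha)L\le L^2/n$. In that case (13), (16) and Lemma 3.2 give $c_P\ge(1-o(1))b_n$.

**Second step: removing a thin layer.** Let $\int f\,d\gamma=0$ and $\mathcal E(f)=1$. Put $\mathcal L=\{\min_j|x_j|\le\eta\}$, which has measure at most $Cn^{-3/2}$. Let $\mathcal E_{\rm in}$ be the part of the energy carried by $\mathcal L$.

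Take $K$ large, $I=\{k:|q|\le K\sqrt L\}$ and $\Omega=\{N\in I\}\setminus\mathcal L$. Then $\gamma(\Omega^c)\le1/K$ for large $n$. The entropy inequality and Theorem 2.1 give $\int_{\Omega^c}f^2d\gamma\le CB/\log K$. Hence
$$\operatorname{Var}_\gamma f\le\inf_t\int_\Omega(f-t)^2d\gamma+\frac{CB}{\log K}.$$

Each set $S_k\setminus\mathcal L$ is convex, so (1) applies to it. Since $\gamma(\mathcal L)=o(p_k)$ for $k\in I$, the mean of $f$ on this set differs from $f_k=E_kf$ by $o(1)(\operatorname{Var}_kf)^{1/2}$. Therefore
$$\operatorname{Var}_\gamma f\le\frac12(1-\mathcal E_{\rm in})+(1+o(1))\inf_t\sum_{k\in I}p_k(f_k-t)^2+\frac{CB}{\log K}+o(1).\tag{17}$$

Let $\mathcal D=\sum p_k(f_k-f_{k-1})^2$, summed over $k-1,k\in I$. Interpolate $(f_k)$ linearly, and apply the Poincaré inequality for the Gaussian law of variance $L/2\pi^2$ restricted to $I+[-\frac12,\frac12]$. The interpolation is within $C\sqrt{\mathcal D}$ of the step function in $L^2$. So Lemma 3.2 gives
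$$\inf_t\sum_{k\in I}p_k(f_k-t)^2\le(1+o(1))\frac L{2\pi^2}\,\mathcal D.\tag{18}$$

**Third step: the cost of a wall.** By symmetry take $k>n/2$. Lemma 3.2, applied to both ensembles in (9), gives $z_k\sim\kappa_np_k$. Lemma 2.6 then shows $\ell_k\asymp n^{-1/2}$.

Fix a small $\delta>0$, and construct $\theta$ and $\chi_\pm$ as in Proposition 2.7, but with $\ell=\delta\ell_k$. Then $E'\theta\ge1-\delta$ and $\omega\ge c_\delta p_k$. Let $f^\pm=\omega^{-1}\int f\chi_\pm d\gamma$. By Lemma 3.3,
$$\sqrt{p_k}\,\big(|f_k-f^+|+|f_{k-1}-f^-|\big)\le o(1)\sqrt{e_k/L}.$$
Moreover,
$$|f^+-f^-|\le\frac1{E'\theta}\,E'\Big[\theta\int_{-\ell}^\ell|\partial_kf|\,ds\Big].$$

Split this integral at $|s|=\eta$, and apply the Cauchy–Schwarz inequality with weight $|s|^\alpha$ to each part. On the outer part, $\int|s|^{-\alpha}ds\le C\ell^{1-\alpha}L$. On the inner part, $\int|s|^{-\alpha}ds=2\eta^{1-\alpha}/(1-\alpha)$, and $G=1+o(1)$ by (12). Let $e_k^{\rm in}$ be the integral of $|\partial_kf|^2$ over $\mathcal L$. Using (9) and (16), we obtain
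$$\sqrt{p_k}\,|f^+-f^-|\le\Big(\frac{4+o(1)}{(1-\delta)\,n(1-\alpha)}\,e_k^{\rm in}\Big)^{1/2}+C\Big(\frac Ln\,e_k\Big)^{1/2}.$$

Since $\sum_ke_k^{\rm in}\le\mathcal E_{\rm in}$ and $\sum_ke_k\le2$, Minkowski's inequality gives
$$\frac L{2\pi^2}\,\mathcal D\le\frac{b_n}{1-\delta}\,\mathcal E_{\rm in}+o(B).$$
Inserting this in (17) and (18),
$$\operatorname{Var}_\gamma f\le\frac12(1-\mathcal E_{\rm in})+\frac{b_n}{1-\delta}\,\mathcal E_{\rm in}+\frac{CB}{\log K}+o(B).$$
The first two terms together are at most $\max(\frac12,b_n)/(1-\delta)$. Let $n\to\infty$, then $\delta\to0$ and $K\to\infty$. ∎
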